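\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{The $k$th Principal Observable Variance Is Stable Only up to \\ a Factor of Order $k$ on Infinite Compact Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal observable analysis, introduced by Karacam, Mio and Okutan, summarizes a probability measure on a compact metric space by uncorrelated 1-Lipschitz functions with successively maximal variances $\lambda_1 \geq \lambda_2 \geq \cdots$. The underlying covariance is Wasserstein stable, but the stability of the analysis itself was left open. We show that on every infinite compact metric space, however ties between maximizers are broken, arbitrarily close measures can have values of $\lambda_k$ that differ by a factor $ck$, where $c>0$ is absolute. A jump by a factor larger than $k$ is impossible. More generally, for $n \geq k$, we bound the best constant $R$ such that $\lambda_n(\mu) \leq R\lambda_k(\nu)+o(1)$ as the distance between $\mu$ and $\nu$ tends to zero. On an infinite compact doubling space it has order $n/(n-k+1)$, with constants depending only on the doubling constant. Without the doubling condition, the same holds up to a factor $O(\log^2 (2k))$. We also show that, when $k \geq 4$ is the order of a Hadamard matrix, no finite lower bound on $\lambda_k/\lambda_{k+1}$ makes the $k$th principal subspace continuous.
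\end{abstract}

\section{Introduction}

Networks, shapes and other data without linear structure are commonly modeled as metric measure spaces $(X,d,\mu)$, or $mm$-spaces. Karacam, Mio and Okutan \cite{kmo} proposed to analyze such data through {\em observables}, the 1-Lipschitz functions $X \to \real$. Their {\em principal observable analysis} (POA) selects centered observables $\phi_1, \phi_2, \ldots$, each with the largest variance among those uncorrelated with its predecessors. The variance $\lambda_k$ of $\phi_k$ plays the role of the $k$th eigenvalue in principal component analysis (PCA). They proved that the covariance of observables is stable, both on a fixed space and across different spaces, and raised the question of the stability of principal observables.

For PCA, stability of the covariance settles the matter. Eigenvalues are stable by Weyl's inequality, and a spectral gap stabilizes principal subspaces by the Davis--Kahan theorem \cite{dk}. This paper studies how much of these two statements survives for POA.

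For $n \geq k$, let $R_X(k,n)$ be the best constant for which $\lambda_n(\mu) \leq R_X(k,n)\lambda_k(\nu)+o(1)$ as the Wasserstein distance between two distributions on $X$ tends to zero. Continuity of $\lambda_k$ would give $R_X(k,k) \leq 1$. We prove that every infinite compact metric space satisfies
\begin{equation} \label{E:main}
c\,\frac{n}{n-k+1} \ \leq\ R_X(k,n) \ \leq\ \min\Big\{k,\ C\,\frac{n}{n-k+1}\,\log^2(2k)\Big\},
\end{equation}
with absolute constants $c,C>0$. If $X$ is doubling, the logarithm can be replaced by a function of the doubling constant. Thus, the order of $R_X(k,n)$ is determined for all indices on an interval, a compact Riemannian manifold, or any infinite compact subset of Euclidean space. The lower bound holds for every rule of choosing among tied maximizers, and the upper bound extends to distributions on different domains. For principal subspaces, we prove a Davis--Kahan inequality with an additional term $\sqrt{k\lambda_{k+1}/\lambda_k}$, and show that a term of this order is necessary when $k\geq 4$ is the order of a Hadamard matrix.

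The lower bound has three ingredients. First, along a rapidly converging sequence of points, the observables form an approximate rectangular box. Second, two Hadamard matrices of close orders $N<M$ give two ways of running POA on one box. One keeps full variance for $M$ steps, while the other nearly exhausts the box in $N$ steps. Third, a perturbation of the box eliminates all other ways of running POA. Bounded gaps between primes \cite{maynard} supply suitable pairs of matrices at every scale.

The first variance $\lambda_1$ is the spread constant of Alon, Boppana and Spencer \cite{abs}, and comparing $mm$-spaces through their sets of observables goes back to Gromov \cite{gromov}. Successive norm maximization also defines the $j$-eigenvalues of a compact operator between uniformly convex and uniformly smooth Banach spaces. These agree with the Gelfand numbers up to a factor $2^k-1$ \cite[Lemma 2.2]{el}, and the upper bound $k$ in \eqref{E:main} is an elementary estimate of the same kind. Our other upper bound borrows radial projection and random partitions from work on higher-order Cheeger inequalities \cite{lot,lrtv} (see also \cite{li}). That work controls Dirichlet energies, whereas we must control Lipschitz constants, with the optimal dependence on $n-k$.

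\paragraph{Organization.} Section \ref{S:prelim} introduces principal variances and their stability factors. Section \ref{S:lower} proves the lower bound and draws a consequence for sampling. Section \ref{S:upper} proves the upper bounds, and Section \ref{S:subspace} treats principal subspaces. Section \ref{S:summary} closes with a discussion. Three technical proofs are given in the appendix.

\section{Principal Variances} \label{S:prelim}

All metric spaces are compact. As in \cite{kmo}, $O^c_\mu$ is the set of $\mu$-centered observables and $w_p$ is the Wasserstein $p$-distance. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. A {\em body} is a compact, convex, origin-symmetric subset of a real Hilbert space. The main example is $O^c_\mu \subseteq L^2(\mu)$.

\begin{definition}
A {\em principal sequence} of a body $K$ is a sequence $g_1,g_2,\ldots$ in which $g_i$ has maximal norm among the elements of $K$ orthogonal to $g_1, \ldots, g_{i-1}$.
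\end{definition}

The principal sequences of $O^c_\mu$ are the sequences of principal observables, continued by zeros if they terminate. We fix an arbitrary rule that selects one such sequence $(\phi_k)$ for each $mm$-space, and write $\sigma_k(\mu)=\|\phi_k\|$ and $\lambda_k(\mu)=\sigma_k(\mu)^2$. All our results hold for every rule.

\begin{definition}
For $1 \leq k \leq n$, the {\em stability factor} $R_X(k,n)$ is the infimum of the numbers $R \geq 0$ with the following property: for every $\epsilon>0$ there is $\delta>0$ such that
\[
\lambda_n(\mu) \leq R\,\lambda_k(\nu)+\epsilon
\]
for all Borel probability measures $\mu,\nu$ on $X$ with $w_1(\mu,\nu)<\delta$.
\end{definition}

We equip bodies with the Hausdorff distance and sequences with the topology of termwise convergence.

\begin{lemma} \label{L:closed}
Let $K_j \to K$, and let $(g^j_i)_i$ be a principal sequence of $K_j$. Then these sequences have a convergent subsequence, and every subsequential limit is a principal sequence of $K$.
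\end{lemma}

\begin{proof}
Compactness of $K$ and a diagonal argument give a limit $(g_i)$, which is an orthogonal sequence in $K$. Suppose that $g_1, \ldots, g_{i-1}$ have the required maximality, and let $f \in K$ be orthogonal to them. If one of them vanishes, then $f=0$. Otherwise, take $f_j \in K_j$ with $f_j \to f$. For $l<i$, the numbers $c^j_l=\langle f_j,g^j_l\rangle/\|g^j_l\|^2$ tend to zero. The vector
\[
\Big(f_j-\sum_{l<i}c^j_l g^j_l\Big)\Big/\Big(1+\sum_{l<i}|c^j_l|\Big)
\]
competes with $g^j_i$ and tends to $f$. Hence $\|f\| \leq \|g_i\|$.
\end{proof}

The next notion describes a discontinuity that no selection rule can avoid.

\begin{definition}
Let $\cA$ and $\cB$ be open sets of sequences. A continuous path of bodies $K_t$, $-1 \leq t \leq 1$, {\em switches between $\cA$ and $\cB$} if all principal sequences of all $K_t$ lie in $\cA \cup \cB$, those of $K_1$ lie in $\cA$, and those of $K_{-1}$ lie in $\cB$.
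\end{definition}

\begin{lemma} \label{L:switch}
Suppose that $K_t$ switches between $\cA$ and $\cB$.
\begin{enumerate}[\rm (i)]
\item So does every continuous path of bodies that is uniformly close enough to $K_t$.
\item If one principal sequence is selected for each $t$, then there are parameters $t_j$ and $t_j'$, with a common limit, whose selected sequences lie in $\cA$ and $\cB$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{L:closed} and compactness of $[-1,1]$. In (ii), the two sets of parameters are nonempty and cover $[-1,1]$, so their closures meet.
\end{proof}

\section{Instability of Principal Variances} \label{S:lower}

A {\em Hadamard order} is an integer $N \geq 4$ for which there is an $N \times N$ matrix with entries $\pm1$ and orthogonal rows.

\begin{theorem} \label{T:lower}
Let $X$ be an infinite compact metric space and $1 \leq k \leq n$.
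\begin{enumerate}[\rm (i)]
\item If $N<M$ are Hadamard orders with $N<k$ and $n-k+1 \leq M-N$, then $R_X(k,n) \geq N/(M-N)$.
\item $R_X(k,n) \geq \max\{1,\, c\,n/(n-k+1)\}$.
\item If $k=2\cdot 9^{2^j}-1$ for an integer $j \geq 0$, then $R_X(k,k) \geq (k-1)/4$.
\end{enumerate}
\end{theorem}

For example, the orders $8$ and $12$ show that $\lambda_k$ is discontinuous for every $k \geq 9$.

\subsection{Boxes of Observables}

A {\em weight} on a finite set $\Omega$ is a function $v \colon \Omega \to [0,\infty)$. We write $v[g]=\sum_\omega v(\omega)g(\omega)$, also for signed weights. The {\em box} of $v$ is
\[
B(v)=\{\sqrt{v}\,g \colon g \in [-1,1]^\Omega\} \subseteq \real^\Omega .
\]
We regard all such coordinate spaces as subspaces of $\ell^2$, and refer to the vector $\sqrt{v}\,g$ simply as $g \in L^2(v)$. A {\em sign function} takes only the values $\pm 1$. Multiplication by a sign function is an isometry of the box. If $v$ is positive, the sign functions are exactly the elements of maximal norm.

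\begin{lemma} \label{L:transfer}
Let $v_t$ be a continuous path of positive weights on $\Omega$ whose boxes switch between $\cA$ and $\cB$. If $X$ is infinite, there are a number $\kappa>0$, a set $Z=\{z_\omega\}_{\omega \in \Omega} \sqcup \{z\} \subseteq X$, and a continuous path of probability measures $\mu_t$ with support $Z$, such that the bodies $J_t(O^c_{\mu_t})$ switch between $\cA$ and $\cB$. Here $J_tf=f\sqrt{\mu_t/\kappa} \in \real^Z=\real^\Omega \oplus \real$.
\end{lemma}

\begin{proof}
Let $z$ be an accumulation point and let $\epsilon>0$ be small. Choose points $z_\omega \neq z$ so that, of any two of the numbers $r_\omega=d(z_\omega,z)$, one is at most $\epsilon$ times the other. Then $d(z_\omega,z_{\omega'}) \geq (1-2\epsilon)(r_\omega+r_{\omega'})$ for $\omega \neq \omega'$. For small $\kappa$, give $z_\omega$ the mass $\kappa v_t(\omega)/r_\omega^2$ and put the remaining mass at $z$.

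An observable with $f(z)=0$ satisfies $|f(z_\omega)| \leq r_\omega$. Conversely, any values with $f(z)=0$ and $|f(z_\omega)| \leq (1-2\epsilon)r_\omega$ extend to an observable by McShane's theorem \cite{mcshane}. Thus, $J_t$ maps the observables vanishing at $z$ onto a set between $(1-2\epsilon)B(v_t)$ and $B(v_t)$. Centering such an $f$ moves $J_tf$ by
\[
\kappa^{-1/2}\Big|\int f\,d\mu_t\Big| \leq \sqrt{\kappa}\,\sum_\omega v_t(\omega)/r_\omega .
\]
Choose first $\epsilon$ and then $\kappa$ small, and apply Lemma \ref{L:switch}(i).
\end{proof}

\subsection{Two Competing Hadamard Matrices}

Let $M,N \geq 4$ and $\Omega=\{\pm1\}^{M-1} \times \{\pm1\}^{N-1}$. Denote the coordinate functions by $\xi_2, \ldots, \xi_M$ and $\zeta_2, \ldots, \zeta_N$, and set $\xi_1=\zeta_1=1$. Let $W$ be the span of all $\xi_a\xi_b$ and $\zeta_a\zeta_b$ with $a<b$.

If a probability weight $v$ annihilates $W$, then $(\xi_a)$ and $(\zeta_a)$ are both orthonormal systems of sign functions in $L^2(v)$. We say that a principal sequence of $B(v)$ has {\em type $\xi$} if its first $M$ terms are $\pm s\xi_1, \ldots, \pm s\xi_M$, in some order, for some sign function $s$. {\em Type $\zeta$} is defined in the same way, using the first $N$ terms. The box may have many other principal sequences. The next proposition removes them.

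\begin{proposition} \label{P:select}
Let $v$ be a probability weight that annihilates $W$. Let $\cA$ and $\cB$ be open sets containing the principal sequences of $B(v)$ of type $\xi$ and of type $\zeta$, respectively. Then there is a continuous path of positive probability weights whose boxes switch between $\cA$ and $\cB$.
\end{proposition}

\begin{proof}
See Appendix \ref{A:select}.
\end{proof}

Suppose now that $M$ and $N$ are Hadamard orders. Take Hadamard matrices whose first rows consist of ones, and write their columns as $(1,P_j)$, $j \leq M$, and $(1,Q_i)$, $i \leq N$. Any coupling of the uniform measures on $\{P_j\}$ and $\{Q_i\}$ is a probability weight on $\Omega$ that annihilates $W$. On its support, the $\xi_a$ span all functions of $P_j$, and the $\zeta_a$ span all functions of $Q_i$.

\begin{proof}[\bf Proof of Theorem \ref{T:lower}]
(i) Put $\beta=(M-N)/N$, and consider the coupling
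\[
v(P_i,Q_i)=\frac1M \quad (i \leq N), \qquad v(P_j,Q_i)=\frac{1}{MN} \quad (i \leq N<j),
\]
which vanishes elsewhere. A principal sequence of type $\xi$ has $\|g_M\|=1$. For one of type $\zeta$, the function $sg_{N+1}$ has mean zero on the fiber over each $Q_i$. This forces $|g_{N+1}(P_i,Q_i)| \leq \beta$, so
\[
\|g_{N+1}\|^2 \leq \frac NM\,\beta^2+\frac{M-N}{M}=\beta .
\]
For any $\epsilon>0$, Proposition \ref{P:select} now gives boxes that switch between the conditions $\|g_M\|^2>1-\epsilon$ and $\|g_{N+1}\|^2<\beta+\epsilon$.

We can raise both indices by one. Add a new point whose weight equals the total weight of the old points. After multiplication by a sign function, a principal sequence of the new box begins with $1$ and $\pm(\one_{\rm old}-\one_{\rm new})$. Its remaining terms vanish at the new point, and they are the terms following $1$ in a principal sequence of the old box. After $k-N-1$ such steps, the path switches between
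\begin{equation} \label{E:two}
\|g_n\|^2>1-\epsilon \qquad \text{and} \qquad \|g_k\|^2<\beta+\epsilon,
\end{equation}
because $n \leq M+k-N-1$. By Lemmas \ref{L:transfer} and \ref{L:switch}(ii), there are a fixed $\kappa>0$ and arbitrarily close measures $\mu,\nu$ on $X$ with $\lambda_n(\mu)>\kappa(1-\epsilon)$ and $\lambda_k(\nu)<\kappa(\beta+\epsilon)$. Hence $R_X(k,n) \geq (1-\epsilon)/(\beta+\epsilon)$, and we let $\epsilon \to 0$.

\medskip
(ii) First take $M=N \geq \max\{n,4\}$ to be a power of two, and let both $\cA$ and $\cB$ be the set on which $\|g_1\|^2<1+\epsilon$ and $\|g_n\|^2>1-\epsilon$. Proposition \ref{P:select} and Lemma \ref{L:transfer} give $R_X(k,n) \geq 1$. With $\ell=n-k+1$, it remains to treat the case in which $k/\ell$ exceeds a large absolute constant.

By Paley's constructions \cite{paley} and doubling, $2h(q+1)$ is a Hadamard order whenever $q$ is an odd prime and $h \geq 1$ is a power of two. By \cite[Theorem 3.2]{maynard}, there is an absolute constant $G$ such that, for all large $x$, the interval $[x,3x]$ contains primes $q<q' \leq q+G$. Take $x=k/(16\ell)$ and $\ell \leq h<2\ell$, and set $N=2h(q+1)$ and $M=2h(q'+1)$. Then
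\[
k/8 \leq N \leq 3k/4+4\ell<k \qquad \text{and} \qquad \ell \leq M-N \leq 4G\ell .
\]
Part (i) gives $R_X(k,n) \geq k/(32G\ell) \geq n/(64G\ell)$.

\medskip
(iii) We use complex Hadamard matrices, with entries in $\{\pm1,\pm i\}$ \cite{turyn}. For a prime power $q \equiv 1 \pmod 4$, Paley's conference matrix $S$ of order $q+1$ is symmetric, has zero diagonal and other entries $\pm 1$, and satisfies $S^2=qI$. Thus, $S+iI$ is complex Hadamard. For $q=9^{2^j}$ we have $q-1=8\prod_{l<j}(9^{2^l}+1)$, so Kronecker products give a complex Hadamard matrix of order $q-1$ as well. Multiplying such a matrix by $1+i$ and passing to its real form gives a real Hadamard matrix of twice the order. Apply (i) with $N=2q-2$ and $M=2q+2$.
\end{proof}

\subsection{Sampling}

The empirical observable covariance is consistent \cite[Corollary 5.5]{kmo}. In contrast, no sample size makes the empirical principal variances reproducible for all distributions.

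\begin{corollary}
Let $X$ be infinite, and let $k$ exceed a suitable absolute constant. There are $\kappa>0$ and distributions $\mu^{(m)}$, $m \geq 1$, on a fixed finite subset of $X$, with the following property. If $\hat\mu$ is the empirical measure of $m$ independent draws from $\mu^{(m)}$, then each of the disjoint events
\[
\lambda_k(\hat\mu)>\kappa/2 \qquad \text{and} \qquad \lambda_k(\hat\mu)<C\kappa/k
\]
has probability tending to $1/2$ as $m \to \infty$.
\end{corollary}

\begin{proof}
Use \eqref{E:two} with $n=k$, $\beta=O(1/k)$ and $\epsilon=1/k$, and sample from the resulting measures $\mu_t$. Since their support is finite, $\hat\mu$ approaches $\mu_t$ in probability, uniformly in $t$. By Lemma \ref{L:closed}, the union of the two events has probability tending to one, uniformly in $t$. The probability of the first event tends to one at $t=1$ and to zero at $t=-1$. It is continuous in $t$, so for each large $m$ it equals $1/2$ at some $t_m$. Set $\mu^{(m)}=\mu_{t_m}$.
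\end{proof}

\section{Stability Theorems} \label{S:upper}

We state the upper bounds for distributions on possibly different domains. Sturm's distance $d_{KS,2}(\mu,\mu')$ \cite{sturm} is the infimum of $(\int \delta^2 dh)^{1/2}$, taken over couplings $h$ of the measures and over metrics $\delta$ on the disjoint union of their supports that extend the given metrics. A space is {\em $D$-doubling} if every closed ball is covered by $D$ closed balls of half the radius.

\begin{theorem} \label{T:upper}
Let $(X,d,\mu)$ and $(X',d',\mu')$ be compact $mm$-spaces and $1 \leq k \leq n$. Then
\[
\sigma_n(\mu') \leq \sqrt{U}\,\sigma_k(\mu)+n\,d_{KS,2}(\mu,\mu'),
\qquad U=\min\Big\{k,\ \frac{Cn\log^2(2k)}{n-k+1}\Big\}.
\]
If $X$ is $D$-doubling, the inequality also holds with $U=C_D\,n/(n-k+1)$. In both cases, $R_X(k,n) \leq U$.
\end{theorem}

\subsection{Orthogonal Systems of Observables}

For a body $K$, let $s_n(K)$ be the largest $s$ such that $K$ contains $n$ orthogonal vectors of norm $s$. This quantity involves no successive choices, and it is stable.

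\begin{lemma} \label{L:frame}
If the Hausdorff distance between $K$ and $K'$ is at most $\epsilon$, then $|s_n(K)-s_n(K')| \leq n\epsilon$.
\end{lemma}

\begin{proof}
Let $\psi_1, \ldots, \psi_n \in K'$ be orthogonal of norm $s=s_n(K')$. We may assume that $s>n\epsilon$. Choose $f_a \in K$ within $\epsilon$ of $\psi_a$. The linear map sending the standard basis of $\real^n$ to $(f_a)$ has all its singular values within $\sqrt n\,\epsilon$ of $s$. Its polar decomposition gives an orthonormal basis $(u_a)$ of the span of $(f_a)$ such that
\[
f_a=su_a+\sum_b E_{ba}u_b, \qquad \|E\|_{\rm op} \leq \sqrt n\,\epsilon .
\]
In particular, $\sum_b|E_{ba}| \leq n\epsilon$. Let $L$ be the least number with $u_a \in LK$ for all $a$. It is finite and satisfies $sL \leq 1+n\epsilon L$. Therefore $(s-n\epsilon)u_a \in K$ for all $a$. Now interchange $K$ and $K'$.
\end{proof}

The main step is to show that a few linear constraints cannot eliminate all observables of large variance.

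\begin{proposition} \label{P:width}
Suppose that $u_1, \ldots, u_m$ are $L$-Lipschitz and orthonormal in $L^2(\mu)$. If $V \subseteq L^2(\mu)$ is a subspace of dimension at most $k<m$, then some observable $f \perp V$ satisfies
\[
\|f\|^2 \geq \frac{1}{\Lambda^2L^2}\cdot\frac{m-k}{m},
\]
where $\Lambda=C\log(2m)$. If $X$ is $D$-doubling, one may take $\Lambda=C_D$.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{T:upper}]
Let $K=O^c_\mu$ and $K'=O^c_{\mu'}$. Given couplings $\delta$ and $h$, regard both as subsets of $L^2(h)$. As in \cite[Section 6]{kmo}, McShane extensions match each observable on either space with one on the other, so that $|f(x)-f'(x')| \leq \delta(x,x')$ on the supports. Centering is an orthogonal projection, so the Hausdorff distance between $K$ and $K'$ is at most $(\int\delta^2dh)^{1/2}$. Lemma \ref{L:frame} gives
\[
\sigma_n(\mu') \leq s_n(K') \leq s_n(K)+n\,d_{KS,2}(\mu,\mu').
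\]

It remains to show that $s=s_n(K)$ satisfies $s^2 \leq U\lambda_k(\mu)$. Assume that $s>0$, and let $\psi_1, \ldots, \psi_n \in K$ be orthogonal of norm $s$. By convexity, $K$ contains the ball of radius $s/\sqrt k$ in the span of $\psi_1, \ldots, \psi_k$. Some vector on the boundary of this ball is orthogonal to $\phi_1, \ldots, \phi_{k-1}$, so $\lambda_k(\mu) \geq s^2/k$.

For the other bounds we may assume that $n \leq 2k$, since $s_n$ is nonincreasing in $n$. Apply Proposition \ref{P:width} to the functions $1,\psi_1/s, \ldots, \psi_n/s$ and the span $V$ of $1,\phi_1, \ldots, \phi_{k-1}$. This gives $\lambda_k(\mu) \geq s^2\Lambda^{-2}(n+1-k)/(n+1)$, as required. Finally, on a fixed space, $d_{KS,2}^2 \leq w_2^2 \leq \operatorname{diam}(X)\,w_1$ and $\sigma_k \leq \operatorname{diam}(X)$. Hence $R_X(k,n) \leq U$.
\end{proof}

The proof also shows that POA captures nearly as much variance as any uncorrelated system of the same size.

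\begin{corollary}
Any $k$ pairwise uncorrelated observables have total variance at most $C\log^2(2k)\,(\lambda_1+\cdots+\lambda_k)$. If $X$ is $D$-doubling, the factor $C\log^2(2k)$ may be replaced by $C_D$.
\end{corollary}

\begin{proof}
The $n$th largest of these variances is at most $s_n(O^c_\mu)^2$. Compare this with $\lambda_{\lceil n/2\rceil}$ as above, and sum over $n \leq k$.
\end{proof}

\subsection{Localization}

We turn to Proposition \ref{P:width}. After rescaling $d$, we may assume that $L=1$. Set
\[
\Phi=(u_1, \ldots, u_m), \qquad \rho=|\Phi|/\sqrt m, \qquad X_+=\{\rho>0\}, \qquad e=\Phi/|\Phi|, \qquad \pi=\rho^2\mu .
\]
Then $\rho$ is 1-Lipschitz and $\pi$ is a probability measure on $X_+$. For $z \in \real^m$ and $x,y \in X_+$,
\begin{equation} \label{E:iso}
\int\langle e,z\rangle^2\,d\pi=\frac{|z|^2}{m} \qquad \text{and} \qquad |e(x)-e(y)| \leq \frac{2\,d(x,y)}{\rho(x)} .
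\end{equation}
For a unit vector $z$, let $S(z,r)=\{x \in X_+ \colon |e(x)-z|<r\}$. Since $\langle e,z\rangle>1/2$ on $S(z,1)$, we have $\pi(S(z,1)) \leq 4/m$. This is the spreading property used in \cite{lot}.

Call $\gamma \colon X_+ \to \real$ {\em $A$-tame} if $|\gamma| \leq A$ and $|\gamma(x)-\gamma(y)| \leq A\,d(x,y)/\rho(x)$ for all $x,y \in X_+$. In that case $\rho\gamma$, extended by zero, is $2A$-Lipschitz on $X$, and its norm in $L^2(\mu)$ equals the norm $\|\gamma\|_\pi$ of $\gamma$ in $L^2(\pi)$. We write $\cut(t)=\min\{1,\max\{t,0\}\}$. The next two lemmas are proved in Appendices \ref{A:feature} and \ref{A:cells}.

\begin{lemma} \label{L:feature}
There are an absolute constant $c_0>0$ and a random $12$-tame function $\gamma \colon X_+ \to [0,1]$ such that $\mathbb{E}(\gamma(x)-\gamma(y))^2 \geq c_0|e(x)-e(y)|^2$ for all $x,y \in X_+$.
\end{lemma}

\begin{lemma} \label{L:cells}
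Let $0<\theta \leq 1/12$ and $\tau=\theta^2/m$. Let $\pi'$ be a Borel measure on $X_+$ of mass at most one, with $\pi'(S(z,\theta)) \leq 196\tau$ for all unit vectors $z$. Then there are finitely many $A$-tame functions $\chi_\alpha \colon X_+ \to [0,1]$, at most one of which is nonzero at each point, such that
\[
\sum_\alpha\min\Big\{\int\chi_\alpha^2\,d\pi',\ \tau\Big\} \geq c_1\pi'(X_+).
\]
Here $c_1=1/1600$ and $A=C_\theta\log(2m)$. If $X$ is $D$-doubling, one may instead take $c_1=1/(392D^7)$ and $A=100/\theta$.
\end{lemma}

\begin{proof}[\bf Proof of Proposition \ref{P:width}]
Take $c_1$ from the relevant case of Lemma \ref{L:cells}, and set $\theta^2=c_1/98$ and $\tau=\theta^2/m$. We construct a finite orthogonal family $(\gamma_\alpha)$ in $L^2(\pi)$, with at most two members nonzero at each point, such that
\begin{equation} \label{E:goal}
\sum_\alpha\min\{\|\gamma_\alpha\|_\pi^2/\tau,\ 1\} \geq m .
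\end{equation}
Its members will be $A$-tame, where $A=C\log(2m)$ or $A=C_D$, respectively.

This suffices, by the standard vertex argument for sections of a cube. Consider the coefficient vectors $(t_\alpha)$ with $|t_\alpha| \leq 1$ and $\rho\sum t_\alpha\gamma_\alpha \perp V$. At a vertex of this polytope, all but at most $k$ coordinates equal $\pm1$. The corresponding function $\gamma=\sum t_\alpha\gamma_\alpha$ is $4A$-tame, and \eqref{E:goal} gives $\|\gamma\|_\pi^2 \geq \tau(m-k)$. Thus, $f=\rho\gamma/(8A)$ works with $\Lambda=8A/\theta$.

Call a unit vector $z$ {\em heavy} if $\pi(S(z,\theta)) \geq \tau$. Let $z_1, \ldots, z_p$ be a maximal family, possibly empty, of heavy vectors at mutual distances at least $8\theta$. Set
\[
r=\min\{1,\min_i|e-z_i|\}, \qquad b=\max\{r-2\theta,0\}, \qquad \pi'=b^2\pi .
\]
If $z$ is heavy, then $b \leq 7\theta$ on $S(z,\theta)$, so $\pi'(S(z,\theta)) \leq 49\theta^2\cdot 4/m=196\tau$. If $z$ is not heavy, then $\pi'(S(z,\theta))<\tau$. Hence Lemma \ref{L:cells} applies to $\pi'$.

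The functions $a_i=\cut(4-|e-z_i|/\theta)$ are nonzero on disjoint sets, and $\|a_i\|_\pi^2 \geq \tau$. Let $\bar z_i$ be the mean of $e$ under the measure $a_i^2\pi$. Then $|\bar z_i-z_i| \leq 4\theta$ and
\[
\beta_i:=\int|e-\bar z_i|^2a_i^2\,d\pi \leq \int|e-z_i|^2a_i^2\,d\pi \leq 64\tau .
\]
Let $H$ be the span of the $\bar z_i$. Where $r<3\theta$, some $a_i$ equals one. Where $r \geq 3\theta$, we have $\dist(e,H) \leq r+4\theta \leq 7b$. By \eqref{E:iso},
\begin{equation} \label{E:split}
\frac{m-p}{m} \leq \int\dist(e,H)^2\,d\pi \leq \sum_i\beta_i+49\,\pi'(X_+).
\end{equation}

{\em Case 1: $\sum_i\beta_i \geq (m-p)/(2m)$.} A variance is half the mean squared difference of two independent copies. Hence Lemma \ref{L:feature} gives, for each $i$, a realization $\gamma_i$ with $\int(\gamma_i-\bar\gamma_i)^2a_i^2\,d\pi \geq c_0\beta_i$, where $\bar\gamma_i$ is its mean under $a_i^2\pi$. Take the orthogonal family consisting of all $a_i$ and all $c_0^{-1/2}a_i(\gamma_i-\bar\gamma_i)$. Its members are $C_\theta$-tame. The first group contributes $p$ to \eqref{E:goal}. The second contributes at least $\sum_i\beta_i/(64\tau)$, which is at least $m-p$ because $128\theta^2 \leq 1$.

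{\em Case 2: $\sum_i\beta_i<(m-p)/(2m)$.} Now $p<m$, and \eqref{E:split} gives $\pi'(X_+) \geq (m-p)/(98m)$. Take the functions $\cut(2-|e-z_i|/\theta)$ together with the products $b\chi_\alpha$, where the $\chi_\alpha$ come from Lemma \ref{L:cells}. They have the required tameness and are nonzero on disjoint sets. The first group contributes $p$ to \eqref{E:goal}, and the second at least $c_1\pi'(X_+)/\tau \geq m-p$.
\end{proof}

\section{Principal Subspaces} \label{S:subspace}

In posing the stability question, Karacam, Mio and Okutan point to Pennec's formulation of PCA through flags of subspaces \cite{pennec}. Let $V_k(\mu)$ be the span of the first $k$ principal observables of $\mu$. For two distributions on $X$, regard $V_k(\mu)$ and $V_k(\nu)$ as subspaces of $L^2(h)$, where $h$ is any $w_2$-optimal coupling, and set
\[
\sin\Theta_k(\mu,\nu)=\max\{\dist(u,V_k(\nu)) \colon u \in V_k(\mu),\ \|u\|=1\}.
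\]

\begin{theorem}
Let $X$ be a compact metric space.
\begin{enumerate}[\rm (i)]
\item If $\sigma=\min\{\sigma_k(\mu),\sigma_k(\nu)\}>0$, then
\[
\sin\Theta_k(\mu,\nu) \leq \frac{\sqrt k}{\sigma}\,\big(w_2(\mu,\nu)+3\sigma_{k+1}(\nu)\big).
\]
\item Let $X$ be infinite, $k$ a Hadamard order, and $0<\Gamma \leq 1$. There are sequences of distributions $\mu_j$ and $\nu_j$ with a common limit, along which $\lambda_k$ is bounded away from zero and $k\lambda_{k+1}/\lambda_k \leq \Gamma$, such that $\sin\Theta_k(\mu_j,\nu_j) \geq \sqrt\Gamma/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $L=\sqrt k/\sigma$ and $\epsilon=w_2(\mu,\nu)$. We may assume that $L\epsilon \leq 1$. A unit vector $u \in V_k(\mu)$ lies in $LO^c_\mu$, so it is within $L\epsilon$ of some $u' \in LO^c_\nu$. Since $\|u'\| \leq 2$, the projection $u''$ of $u'$ to $V_k(\nu)$ lies in $2LO^c_\nu$. Thus, $u'-u''$ lies in $3LO^c_\nu$ and is orthogonal to $V_k(\nu)$. Its norm is therefore at most $3L\sigma_{k+1}(\nu)$.

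\medskip
(ii) Take $M=N=k$ and $\beta=\Gamma/4$. Let $v$ give mass $(1-\beta)/k$ to each of $(P_1,Q_1)$ and $(P_2,Q_2)$, mass $\beta/k$ to each of $(P_1,Q_2)$ and $(P_2,Q_1)$, and mass $1/k$ to $(P_i,Q_i)$ for $i \geq 3$. For a principal sequence of either type, $\|g_k\|=1$, and the fiberwise argument in the proof of Theorem \ref{T:lower}(i) gives
\[
k\|g_{k+1}\|^2 \leq 2\Big(\beta+\frac{\beta^2}{1-\beta}\Big)=\frac{2\beta}{1-\beta}<\Gamma .
\]
For type $\xi$, the span of the first $k$ terms contains the unit vector $\sqrt k\,s\one_{P_1}$, where $\one_{P_1}$ is the indicator of the fiber over $P_1$. For type $\zeta$, the span has the orthonormal basis $\sqrt k\,s'\one_{Q_i}$. Whatever the sign functions $s$ and $s'$ are, the squared distance from that vector to this span is
\[
1-(1-\beta)^2-\beta^2=2\beta(1-\beta)>\Gamma/4 .
\]
These strict inequalities persist, with a margin, on small neighborhoods $\cA$ and $\cB$ of the two types. Apply Proposition \ref{P:select} and Lemmas \ref{L:transfer} and \ref{L:switch}(ii), and set $\mu_j=\mu_{t_j}$ and $\nu_j=\mu_{t'_j}$. Their optimal couplings converge to the diagonal coupling of a measure with support $Z$. Hence the angle in $L^2(h)$ differs by $o(1)$ from the angle between the images under $J_{t_j}$ and $J_{t'_j}$. Discarding finitely many terms completes the proof.
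\end{proof}

\section{Summary and Discussion} \label{S:summary}

\paragraph{Summary.} The stability of the observable covariance passes to principal variances only up to a multiplicative factor. On every infinite compact metric space, this factor has order $k$ for $\lambda_k$, and it lies between $(k-1)/4$ and $k$ for infinitely many $k$. Comparing $\lambda_n$ with $\lambda_k$ reduces the factor to order $n/(n-k+1)$ on infinite compact doubling spaces. In particular, on such spaces $\lambda_k$ controls the value of $\lambda_{2k}$ for nearby distributions up to a constant that does not depend on $k$.

\paragraph{Perspectives.} We do not know whether the factor $\log^2(2k)$ is needed for general spaces, nor the exact value of $R_X(k,k)$. Our lower bounds concern the worst case: the distributions are specially designed and have very unequal masses. They leave open how large the jumps are near more regular distributions, such as the volume measure of a manifold. Lemma \ref{L:frame} shows that the numbers $s_n(O^c_\mu)$ are stable substitutes for the $\sigma_n(\mu)$, which suggests studying versions of POA that optimize several observables jointly.

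\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{P:select}} \label{A:select}

The products of distinct coordinates form a basis of the functions on $\Omega$, and $W$ is spanned by part of this basis. We also use the following fact. If a linear combination of independent signs is a sign function, then it is plus or minus one of them, because its coefficients satisfy $\sum|c_a|=\sum c_a^2=1$.

\medskip
\noindent{\em Step 1: a generic weight.} The signed weights of total mass one that annihilate $W$ form an affine space. It contains the uniform weight, so $v$ is a limit of its positive members. A function annihilated by the whole affine space lies in $W$. Avoiding finitely many proper affine subspaces, we can therefore choose a positive member $\bar v$, arbitrarily close to $v$, such that
\begin{equation} \label{E:generic}
\bar v[g]=0 \iff g \in W, \qquad \text{for every sign function } g .
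\end{equation}
By Lemma \ref{L:closed}, we may also assume that the principal sequences of $B(\bar v)$ of types $\xi$ and $\zeta$ lie in $\cA$ and $\cB$, respectively.

\medskip
\noindent{\em Step 2: a perturbation.} Let $\one_\pm$ be the indicator of $\{\xi_2=\pm1\}$. For a signed weight $\Delta$, put $\alpha_a^\pm=\Delta[\xi_a\one_\pm]$ for $a \geq 3$. Choose $\Delta$ with $\Delta[1]=\Delta[\xi_2]=\Delta[\zeta_2]=0$ such that
\begin{gather}
0<\alpha_3^\pm<\alpha_a^\pm \quad \text{for } a \geq 4, \label{E:c1}\\
\alpha_3^++\alpha_3^-+|\Delta[\xi_3\xi_4]| \ <\ \alpha_4^++\alpha_4^- \ <\ 3\alpha_3^+-\alpha_3^-, \label{E:c2}
\end{gather}
and such that the same inequalities hold with $\zeta$ in place of $\xi$. The values involved can be prescribed independently. For instance, take $(\alpha_3^+,\alpha_3^-)=(4,1)$, $(\alpha_a^+,\alpha_a^-)=(5,2)$ for $a \geq 4$, and $\Delta[\xi_3\xi_4]=0$. Since the inequalities are strict, we may also require that $\Delta$ annihilate no sign function outside the span of $1,\xi_2,\zeta_2$.

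Set $v^\eta=\bar v+\eta\Delta$. For small $\eta>0$, this is a positive probability weight, and the only sign functions it annihilates are $\pm\xi_2$ and $\pm\zeta_2$. Hence every principal sequence of $B(v^\eta)$ begins with two sign functions whose product is $\pm\xi_2$ or $\pm\zeta_2$.

Let $(g_i^\eta)$ be principal sequences for which this product is $\pm\xi_2$, and suppose that they converge to $(g_i)$ along a sequence $\eta \to 0$. We claim that $(g_i)$ has type $\xi$. By Lemma \ref{L:closed}, it is a principal sequence of $B(\bar v)$. After multiplication by a sign function, the first two terms are $\pm1$ and $\pm\xi_2$, in some order.

Whenever $g_i$ is a sign function and $i \geq 3$, write $g_i^\eta=g_i(1-u_i)$ and $m_i=u_iv^\eta/\eta$. Then $u_i \geq 0$, $u_i \to 0$, and
\begin{equation} \label{E:cost}
1-\|g_i^\eta\|^2=(2-o(1))\,\eta\,m_i[1].
\end{equation}
Since $\bar v[g_i\one_\pm]=0$, orthogonality to the first two terms is equivalent to
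\begin{equation} \label{E:halves}
m_i[g_i\one_\pm]=\Delta[g_i\one_\pm].
\end{equation}

\medskip
\noindent{\em Step 3: the third term.} In $B(\bar v)$, the function $\xi_3$ competes with $g_3$, so $g_3$ is a sign function. By \eqref{E:generic}, both $g_3$ and $\xi_2g_3$ lie in $W$. Therefore $g_3$ lies in the span of the $\xi_a$ and $\xi_2\xi_a$ with $a \geq 3$. It follows that $g_3=\pm\xi_a$ on $\{\xi_2=1\}$ and $g_3=\pm\xi_b$ on $\{\xi_2=-1\}$, for some $a,b \geq 3$. By \eqref{E:halves}, $m_3[\one_+] \geq \alpha_a^+$ and $m_3[\one_-] \geq \alpha_b^-$.

Let $m$ be a weight supported on $\{\xi_3=1\}$ with $m[\one_\pm]=\alpha_3^\pm$. Then $\xi_3(1-\eta m/v^\eta)$ competes with $g_3^\eta$, so \eqref{E:cost} gives $m_3[1] \leq \alpha_3^++\alpha_3^-+o(1)$. By \eqref{E:c1}, we get $a=b=3$ and
\begin{equation} \label{E:m3}
m_3[\one_\pm] \to \alpha_3^\pm .
\end{equation}
After multiplying all terms by $\pm1$ or $\pm\xi_2$, we may assume that $g_3=\xi_3$.

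\medskip
\noindent{\em Step 4: the fourth term.} Likewise, $g_4$ is a sign function with $g_4,\xi_2g_4,\xi_3g_4 \in W$. Hence it lies in the span of the independent signs $\xi_2\xi_3,\xi_4, \ldots, \xi_M$, and equals one of them up to sign. Orthogonality of $g_4^\eta$ to $g_3^\eta$ is equivalent to
\begin{equation} \label{E:third}
m_4[g_4\xi_3(1-u_3)]=\Delta[g_4\xi_3]-m_3[g_4\xi_3].
\end{equation}

To construct a competitor, consider the weights $m$ supported on $\{\xi_4=1\}$ with $m[\one_\pm]=\alpha_4^\pm$. They satisfy \eqref{E:halves} with $\xi_4$ in place of $g_4$. As their mass is moved from $\{\xi_3=-1\}$ to $\{\xi_3=1\}$, the number $m[\xi_4\xi_3(1-u_3)]$ sweeps an interval whose endpoints tend to $\pm(\alpha_4^++\alpha_4^-)$. By \eqref{E:m3} and the first inequality in \eqref{E:c2}, for small $\eta$ one of these weights also satisfies \eqref{E:third} with $\xi_4$ in place of $g_4$. Then $\xi_4(1-\eta m/v^\eta)$ competes with $g_4^\eta$, so
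\[
m_4[1] \leq \alpha_4^++\alpha_4^-+o(1).
\]

Suppose that $g_4=\pm\xi_2\xi_3$. Then \eqref{E:halves} gives $m_4[\one_+] \geq \alpha_3^+$. Since $\Delta[\xi_2]=0$ and $m_4$ is bounded, \eqref{E:third} and \eqref{E:m3} give $m_4[\xi_2]=\alpha_3^--\alpha_3^++o(1)$. Therefore
\[
m_4[1]=2m_4[\one_+]-m_4[\xi_2] \geq 3\alpha_3^+-\alpha_3^--o(1),
\]
which contradicts the second inequality in \eqref{E:c2}. Hence $g_4=\pm\xi_b$ for some $b \geq 4$.

\medskip
\noindent{\em Step 5: conclusion.} For $4<i \leq M$, we argue inductively. An unused coordinate $\xi_a$ competes with $g_i$, so $g_i$ is a sign function. As in Step 4, it equals $\pm\xi_2\xi_3$ or $\pm\xi_{a'}$ for some $a'$. The first option is not orthogonal to $g_4$, because $\xi_2\xi_3\xi_b \notin W$. This proves the claim, and the same argument applies to $\zeta$.

By Lemma \ref{L:closed}, we can now fix $\eta>0$ so that every principal sequence of $B(v^\eta)$ with $g_1g_2=\pm\xi_2$ lies in $\cA$, and every one with $g_1g_2=\pm\zeta_2$ lies in $\cB$. Set
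\[
v_t=v^\eta+\delta\big(\max\{t,0\}\,\zeta_2+\max\{-t,0\}\,\xi_2\big), \qquad -1 \leq t \leq 1 .
\]
For small $\delta>0$, these are positive probability weights. The only sign functions annihilated by $v_t$ are $\pm\xi_2$ when $t>0$, and $\pm\zeta_2$ when $t<0$. By Lemma \ref{L:closed} again, if $\delta$ is small enough, the principal sequences of $B(v_t)$ lie in $\cA$ for $t>0$ and in $\cB$ for $t<0$. At $t=0$ they lie in $\cA \cup \cB$. \qed

\subsection{Proof of Lemma \ref{L:feature}} \label{A:feature}

We use exponential clocks, a device familiar from randomized rounding (cf.\ \cite{bns}). Write $t_+=\max\{t,0\}$, and let $F_1, \ldots, F_{2m}$ be the functions
\[
(\pm e_a)_++\frac{1}{\sqrt m}=\frac{(\pm u_a)_++\rho}{\sqrt m\,\rho}, \qquad 1 \leq a \leq m .
\]
They satisfy $\sum_iF_i^2 \leq 6$ and $\sum_i(F_i(x)-F_i(y))^2 \geq \frac12|e(x)-e(y)|^2$. Let $E_i$ be independent standard exponential variables, and set $\gamma=\min\{1,\min_iE_i/F_i^2\}$.

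Put $\delta=d(x,y)/\rho(x)$. Each numerator above is 2-Lipschitz and at least $\rho$. If $\delta \leq 1/4$, it follows that $|\log F_i(x)-\log F_i(y)| \leq 4\delta+2\delta$. Hence $|\gamma(x)-\gamma(y)| \leq |\log\gamma(x)-\log\gamma(y)| \leq 12\delta$. For $\delta>1/4$, the bound $|\gamma(x)-\gamma(y)| \leq 12\delta$ is trivial. Thus, $\gamma$ is $12$-tame.

Let $p_i=F_i(x)^2$ and $q_i=F_i(y)^2$. For $0<s<t<1$,
\[
\mathbb{P}\big(\gamma(y) \leq s,\ \gamma(x)>t\big)=e^{-t\sum p_i}\Big(1-e^{-\sum(sq_i-tp_i)_+}\Big) \geq e^{-12}\sum_i(sq_i-tp_i)_+ .
\]
Integrating over $0<s<t<1$ gives
\[
\frac12\,\mathbb{E}\big(\gamma(x)-\gamma(y)\big)_+^2 \geq e^{-12}\sum_i\frac{(q_i-p_i)_+^2}{6q_i} \geq \frac{e^{-12}}{6}\sum_i\big(F_i(y)-F_i(x)\big)_+^2 .
\]
Adding the same inequality with $x$ and $y$ interchanged proves the lemma. \qed

\subsection{Proof of Lemma \ref{L:cells}} \label{A:cells}

{\em General spaces.} Let $\ell=\lceil\log(1/\tau)/(c_0\theta^2)\rceil$. Take independent copies $\gamma_1, \ldots, \gamma_\ell$ of the function in Lemma \ref{L:feature}, and independent uniform thresholds $T_j \in [0,1]$. The signs of the $\gamma_j-T_j$ partition $X_+$ into cells indexed by $\alpha \in \{\pm1\}^\ell$. The function
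\[
\chi_\alpha=\cut\big(8\ell\min_j\alpha_j(\gamma_j-T_j)\big)
\]
is $96\ell$-tame and vanishes outside its cell.

If $|e(x)-e(y)| \geq \theta$, each threshold separates $x$ and $y$ with probability $\mathbb{E}|\gamma(x)-\gamma(y)| \geq c_0\theta^2$. These points therefore share a cell with probability at most $\tau$. Hence the cell of $x$ has expected $\pi'$-mass at most $197\tau$. Call $x$ {\em good} if its cell has mass at most $800\tau$ and $|\gamma_j(x)-T_j| \geq 1/(8\ell)$ for all $j$. Each of these two conditions fails with probability at most $1/4$. For some realization, the good points thus carry at least half of the mass of $\pi'$. In every cell, $\min\{\int\chi_\alpha^2\,d\pi',\tau\}$ is at least $1/800$ times the mass of its good points. Summing over the cells gives $c_1=1/1600$.

\medskip
\noindent{\em Doubling spaces.} Let $\epsilon=\theta/100$. By the $5r$-covering lemma \cite[Theorem 1.2]{heinonen}, there are countably many disjoint closed balls $B_\alpha$, with centers $x_\alpha \in X_+$ and radii $\epsilon\rho_\alpha$, where $\rho_\alpha=\rho(x_\alpha)$, such that the dilates $5B_\alpha$ cover $X_+$.

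If $10B_\beta$ meets $10B_\alpha$, then $\rho_\beta/\rho_\alpha \in [1/2,2]$ and $d(x_\alpha,x_\beta) \leq 30\epsilon\rho_\alpha$. For fixed $\alpha$, these centers $x_\beta$ are more than $\epsilon\rho_\alpha/2$ apart. There are therefore at most $D^7$ of them, including $x_\alpha$. We can thus split the indices into $D^7$ classes, in each of which the balls $10B_\alpha$ are disjoint. For a finite subset of one class, the balls $5B_\alpha$ have total mass at least $\pi'(X_+)/(2D^7)$. For these indices, set
\[
\chi_\alpha=\cut\big(2-d(\cdot,x_\alpha)/(5\epsilon\rho_\alpha)\big).
\]
By \eqref{E:iso}, $10B_\alpha \subseteq S(e(x_\alpha),\theta)$. Hence $\pi'(5B_\alpha) \leq \int\chi_\alpha^2\,d\pi' \leq 196\tau$, which gives $c_1=1/(392D^7)$.

It remains to check that $\chi_\alpha$ is $\epsilon^{-1}$-tame. If $\rho(x) \leq 4\rho_\alpha$, the required bound follows from its Lipschitz constant $1/(5\epsilon\rho_\alpha)$. Otherwise $\chi_\alpha(x)=0$, and $\chi_\alpha(y) \neq 0$ implies $\rho(y) \leq 2\rho_\alpha$, so that $d(x,y) \geq \rho(x)/2$. \qed

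\end{document}
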